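# Witness-Based Learners Cannot Name Their Witnesses: Limits of Normal Forms in Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner in the limit is *witness-based* if each of its mind changes is backed by a datum which the old hypothesis omits and the new one includes. Doskoč and Kötzing obtained several normal forms for such learners. We determine how far these can be strengthened. Our main result is that the witnesses, in general, cannot be found. Suppose that a learner which has seen $n$ distinct data must list at most $g(n)$ candidates, one of which is a witness. This preserves learning power if and only if $n-g(n)$ is bounded from above, even if the list may be enumerated without a time limit. We determine all inclusions between the resulting criteria.

The lower bound holds relative to exactly those oracles which are not of PA degree. With a PA oracle, every target-cautious explanatory learner can be made set-driven and globally witness-based, with the latest datum as the witness of each mind change. No other oracle suffices. Finally, we show that the set-driven normal form can require exponentially many calls to the original learner. As a consequence, it does not hold for all $\mathcal R$-monoids, contrary to its original statement.

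## 1. Introduction

In the model of Gold (1967), a computable learner reads an enumeration, called a *text*, of a computably enumerable language. After each datum it conjectures a program. The learner succeeds if, on every text of the language, its conjectures settle on one program for that language. This is *explanatory* learning ($\mathbf{Ex}$). In *behaviourally correct* learning ($\mathbf{Bc}$), almost all conjectures must be correct, but they may keep changing. A *Gold-style* learner ($\mathbf G$) sees the sequence read so far, while a *set-driven* learner ($\mathbf{Sd}$) sees only the set of data.

Angluin (1980) asked learners to be *conservative*, that is, to keep a hypothesis until the data contradict it. *Witness-based* learning ($\mathbf{Wb}$), due to Kötzing and Schirneck (2016), asks for more: every later hypothesis must include a datum which the abandoned one omits. Building on Kinber and Stephan (1995), Kötzing and Palenta (2016) and Kötzing and Schirneck (2016), Doskoč and Kötzing (2020) showed that this often costs nothing. Every *target-cautious* explanatory learner, one which never conjectures a proper superset of its target, can be made witness-based *globally*, that is, on all texts. Every set-driven learner can be made witness-based and remain set-driven. In the behaviourally correct setting they obtain three properties at once: a semantically conservative learner can be made set-driven and globally semantically witness-based.

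Later, Doskoč and Kötzing (2022) showed that cautiousness, weak monotonicity and semantic conservativeness are equally powerful for $\mathbf{Bc}$-learners. For $\mathbf{Ex}$-learners, two gaps are known. Set-driven learners are weaker than target-cautious Gold-style ones (Kinber and Stephan, 1995), and total set-driven learners are weaker than partial ones (Doskoč and Kötzing, 2020).

The definition of witness-based learning only says that a justification exists. In this paper we ask whether the learner can say what it is. The closest earlier notion we know is *local conservativeness* of iterative learners (Jain, Lange and Zilles, 2007), where the latest datum must contradict the abandoned hypothesis. Khazraei, Kötzing and Seidel (2020) show that locally conservative iterative learners from informant can be made witness-based. Our question goes in the opposite direction and allows the learner any number of candidates.

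In Section 3 we show that, up to an additive constant, a learner can do no better than to list all the data it has seen. Theorem 5 determines exactly when one bound on the number of candidates can replace another. In particular, $k+1$ candidates give more learning power than $k$.

In Section 4 we measure this obstacle by oracles, in the tradition of Fortnow et al. (1994). It has the same strength as each of the two known gaps. Closing any one of the three requires an oracle of PA degree, and any such oracle closes all three at once (Theorem 8). If the oracle is used uniformly, it adds no learning power (Theorem 9). This gives an exact explanatory counterpart of the behaviourally correct normal form.

In Section 5 we show that the search through all subsets of the data in the set-driven normal form is necessary up to a constant factor (Theorem 11). This refutes the extension of that normal form to arbitrary $\mathcal R$-monoids. Section 6 concludes the paper.

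## 2. Language Learning in the Limit

### 2.1. Preliminaries

We fix an acceptable numbering $(\varphi_e)_{e\in\mathbb N}$ of the partial computable functions. We let $W_e=\mathrm{dom}(\varphi_e)$ and write $W_e^t$ for the finite part enumerated within $t$ steps. We abbreviate "computably enumerable" as c.e. Finite objects are coded as numbers. For finite $D$, the number $\mathrm{ind}(D)$ is an index of $D$ computed from $D$, and $[B,D]=\{D' : B\subseteq D'\subseteq D\}$. We write $B\sqsubseteq S$ if $B$ is a finite *initial segment* of $S$, that is, $B\subseteq S$ and each element of $S\setminus B$ exceeds all elements of $B$.

A *text* is a function $T\colon\mathbb N\to\mathbb N\cup\{\#\}$, where $\#$ is a pause symbol. The set of numbers occurring in a text or sequence is its *content*, and $T$ is a text of $\mathrm{content}(T)$. We let $T[n]=(T(0),\dots,T(n-1))$. The set of sequences over $S\cup\{\#\}$ of length at most $t$ is $S_\#^{\le t}$.

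A *learner* is a partial computable function $h$. On a text $T$, a $\mathbf G$-learner produces the hypotheses $p(n)=h(T[n])$, and an $\mathbf{Sd}$-learner produces $p(n)=h(\mathrm{content}(T[n]))$. The following restrictions all include the requirement that $p$ is total.

$$
\begin{aligned}
\mathbf{Ex}(p,T)&:\Leftrightarrow \exists n_0\,\forall n\ge n_0\colon p(n)=p(n_0)\wedge W_{p(n_0)}=\mathrm{content}(T),\\
\mathbf{Caut_{Tar}}(p,T)&:\Leftrightarrow \forall n\colon \neg(\mathrm{content}(T)\subsetneq W_{p(n)}),\\
\mathbf{SynDec}(p,T)&:\Leftrightarrow \forall n\le k\le m\colon p(n)=p(m)\Rightarrow p(n)=p(k),\\
\mathbf{Wb}(p,T)&:\Leftrightarrow \forall n\le k\le m\colon p(n)\ne p(k)\Rightarrow (\mathrm{content}(T[m])\cap W_{p(m)})\setminus W_{p(n)}\neq\emptyset .
\end{aligned}
$$

Note that $\mathbf{Wb}$ implies *syntactic decisiveness* ($\mathbf{SynDec}$). Together with $\mathbf{Ex}$ it implies $\mathbf{Caut_{Tar}}$, since a superset of the target can never be abandoned.

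For $\beta\in\{\mathbf G,\mathbf{Sd}\}$, a $\beta$-learner $\mathbf{Txt}\beta\delta\mathbf{Ex}$-*learns* a class $\mathcal L$ if it satisfies $\delta$ and $\mathbf{Ex}$ on all texts of members of $\mathcal L$. The collection of all such classes is $[\mathbf{Txt}\beta\delta\mathbf{Ex}]$. The prefix $\mathcal R$ asks for a total learner, and the prefix $\tau(\delta)$ asks for $\delta$ on all texts. A superscript $A$ gives the learner the oracle $A$. Hypotheses always remain ordinary indices, without access to $A$.

### 2.2. Normal Forms and Oracles

A sequence $\sigma$ over $L\cup\{\#\}$ is a *locking sequence* for $h$ on $L$ if $W_{h(\sigma)}=L$ and $h(\sigma\eta)=h(\sigma)$ for all sequences $\eta$ over $L\cup\{\#\}$. For a set-driven learner, we call its content a *locking set*. We use the following known results.

**Theorem 1 (Blum and Blum, 1975; Kötzing and Palenta, 2016).** *Every function, computable or not, which $\mathbf{Ex}$-learns a language from all its texts has a locking sequence on it. Furthermore, $[\mathbf{TxtGCaut_{Tar}Ex}]=[\mathcal R\mathbf{TxtGCaut_{Tar}Ex}]$.*

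An oracle has *PA degree* if it computes a complete consistent extension of Peano arithmetic. A $\Pi^0_1$ *class* is the set of infinite paths of a computable binary tree. For $b\in\{0,1\}$ let $K_b=\{i:\varphi_i(i)=b\}$. A *separator* is a set which contains $K_0$ and is disjoint from $K_1$. The separators form a nonempty $\Pi^0_1$ class.

**Theorem 2 (see Jockusch and Soare, 1972; Jockusch, 1989; Simpson, 2005).** *For an oracle $A$, the following are equivalent.*

1. *$A$ has PA degree.*
2. *$A$ computes a separator.*
3. *$A$ computes a member of every nonempty $\Pi^0_1$ class.*
4. *For some $k\geq 2$, $A$ computes a function $v\colon\mathbb N\to\{0,\dots,k-1\}$ with $v(i)\ne\varphi_i(i)$ whenever $\varphi_i(i)$ is defined.*

*Moreover, for each nonempty $\Pi^0_1$ class there is a single oracle machine which computes a member of the class from every separator.*

The oracles of PA degree have measure zero, but some of them are low and thus strictly weaker than the halting problem (Jockusch and Soare, 1972).

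## 3. Lower Bounds for Naming Witnesses

In this section the learner has to accompany each mind change with a list of candidates. The list is only required to be c.e., so the learner may add a further candidate whenever it finds that the earlier ones were wrong.

**Definition 3.** A *budget* is a computable nondecreasing function $f\colon\mathbb N\to\mathbb N\setminus\{0\}$. A $\mathbf{Wb}_f$-*learner* is a learner together with a uniformly c.e. family of *lists* $V_\sigma$, indexed by finite sequences. It satisfies $\mathbf{Wb}_f$ on $T$ if it satisfies $\mathbf{Wb}$ and, whenever $p(n)\ne p(n+1)$,

- $|V_{T[n+1]}|\le f(|\mathrm{content}(T[n+1])|)$, and
- $V_{T[n+1]}$ contains an element of $(\mathrm{content}(T[n+1])\cap W_{p(n+1)})\setminus W_{p(n)}$.

Relative to an oracle $A$, the lists are uniformly $A$-c.e.

We write $\mathbf{Wb}_k$ for the constant budget $k$. For $f(n)=\max(n,1)$ the learner can list all data, so $\mathbf{Wb}_f$ is just $\mathbf{Wb}$.

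The lower bound rests on a fixed point lemma, which defeats the entries of a list one at a time. Its proof adapts the argument of Jockusch (1989) for bounded diagonally noncomputable functions. For $\mathbf i=(i_1,\dots,i_r)$, let $Z_{\mathbf i}$ be the set of those values $\varphi_{i_1}(i_1),\dots,\varphi_{i_r}(i_r)$ which are defined. Thus $|Z_{\mathbf i}|\le r$.

**Lemma 4.** *Let $A$ not have PA degree, and let $k\ge2$ and $r\ge0$. Let $(Y_{\mathbf i})_{\mathbf i\in\mathbb N^r}$ be uniformly $A$-c.e. subsets of $\{0,\dots,k-1\}$ with at most $r$ elements each. Then $Y_{\mathbf i}\subseteq Z_{\mathbf i}$ for some $\mathbf i$.*

**Proof.** We use induction on $r$. For $r=0$ the only set in the family is empty.

Let $r>0$ and write tuples as $(i,\mathbf j)$ with $\mathbf j\in\mathbb N^{r-1}$. If some set in the family is empty, we are done. Otherwise, let $v(i,\mathbf j)$ be the first element enumerated into $Y_{(i,\mathbf j)}$. The function $v$ is total, $A$-computable and has values below $k$. By Theorem 2, for each $\mathbf j$ there is an $i$ with $\varphi_i(i)=v(i,\mathbf j)$. By dovetailing, we find such an $i=i(\mathbf j)$ computably in $A$. The sets
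$$Y'_{\mathbf j}=Y_{(i(\mathbf j),\mathbf j)}\setminus\{v(i(\mathbf j),\mathbf j)\}$$
are uniformly $A$-c.e. and have at most $r-1$ elements. By induction, $Y'_{\mathbf j}\subseteq Z_{\mathbf j}$ for some $\mathbf j$. The removed element is $\varphi_{i(\mathbf j)}(i(\mathbf j))$, so $Y_{(i(\mathbf j),\mathbf j)}\subseteq Z_{(i(\mathbf j),\mathbf j)}$. ∎

A learner can always exclude a constant number of candidates, by building the first few data into all its hypotheses. The next theorem says that this is the only possible saving. This remains so if we start from a set-driven, globally witness-based learner and give the new learner full information and an oracle.

**Theorem 5.** *Let $f$ and $g$ be budgets, and let $A$ be any oracle not of PA degree, for example $A=\emptyset$. The following are equivalent.*

1. $[\mathbf{TxtGWb}_f\mathbf{Ex}]\subseteq[\mathbf{TxtGWb}_g\mathbf{Ex}]^A$.
2. $[\tau(\mathbf{Wb}_f)\mathbf{TxtSdEx}]\subseteq[\mathbf{TxtGWb}_g\mathbf{Ex}]^A$.
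3. *There is an $m$ such that $g(n)\ge\min(f(n),n-m)$ for all $n$.*

**Proof.** Clearly (1) implies (2).

**(2)⇒(3).** We build a language which misses an element of each of infinitely many blocks, while it is hard to tell which element is missing.

Partition $\mathbb N$ computably into an infinite set $P$ and finite *blocks*
$$X_{\mathbf i}=\{x_{\mathbf i,0},\dots,x_{\mathbf i,r}\},$$
one of size $r+1$ for each $r\ge1$ and each $\mathbf i\in\mathbb N^r$. Let
$$U=P\cup\{x_{\mathbf i,a} : r\geq 1,\ \mathbf i\in\mathbb N^r,\ a\le r,\ a\in Z_{\mathbf i}\}.$$
This set is infinite and c.e., say $U=W_u$. As $|Z_{\mathbf i}|\le r$, no block is a subset of $U$.

Call a finite set $D$ *full* if it includes a block of size at most $f(|D|)$. Fullness is decidable and passes to finite supersets. Let $\mathcal L$ consist of $U$ and all full sets, and let
$$h(D)=\begin{cases}\mathrm{ind}(D),&\text{if $D$ is full},\\ u,&\text{otherwise.}\end{cases}$$
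No subset of $U$ is full, so $h$ learns $\mathcal L$.

Consider an arbitrary text. Once $h$ abandons $u$, all its hypotheses equal the current content. They include a block, and hence a datum outside $U$. For this mind change we list a block which makes the content full. A hypothesis $\mathrm{ind}(D)$ is abandoned only on a new datum, which lies in all later hypotheses, and we list that datum. Hence $\mathcal L\in[\tau(\mathbf{Wb}_f)\mathbf{TxtSdEx}]$.

Assume that (3) fails and that $h'$, with lists $V_\sigma$, $\mathbf{TxtGWb}_g\mathbf{Ex}$-learns $\mathcal L$ relative to $A$. Let $\sigma$ be a locking sequence for $h'$ on $U$, and let $m=|\mathrm{content}(\sigma)|$. Choose $n$ with $g(n)<\min(f(n),n-m)$, and put $r=g(n)$.

For each $\mathbf i\in\mathbb N^r$, the set $\mathrm{content}(\sigma)\cup X_{\mathbf i}$ has at most $m+r+1\le n$ elements. Add the least unused elements of $P$ to obtain a set $D_{\mathbf i}$ of size exactly $n$. It is full, because $r+1\le f(n)$. Let $T_{\mathbf i}$ be the text consisting of $\sigma$, then $D_{\mathbf i}$ in increasing order, and then pauses.

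Since $h'$ learns $D_{\mathbf i}\ne U$, there is a least $s>|\sigma|$ with $h'(T_{\mathbf i}[s])\ne h'(\sigma)$. We can compute $s$ from $\mathbf i$ using $A$. Therefore the sets
$$Y_{\mathbf i}=\{a\le r : x_{\mathbf i,a}\in V_{T_{\mathbf i}[s]}\}$$
are uniformly $A$-c.e. As $g$ is nondecreasing, they have at most $g(n)=r$ elements.

The hypothesis abandoned at step $s$ is an index of $U$, so $V_{T_{\mathbf i}[s]}$ contains an element of $D_{\mathbf i}\setminus U$. All such elements lie in $X_{\mathbf i}$. Thus $Y_{\mathbf i}\not\subseteq Z_{\mathbf i}$ for every $\mathbf i\in\mathbb N^r$, contradicting Lemma 4 with $k=r+1$.

**(3)⇒(1).** Let $h$, with lists $V_\sigma$, $\mathbf{TxtGWb}_f\mathbf{Ex}$-learn $\mathcal L$, and let $m$ be as in (3). We describe a learner $h'$, without oracle, on a text $T$ of some $L\in\mathcal L$.

While the content $D$ has at most $m$ elements, $h'$ outputs $\mathrm{ind}(D)$. Let $C$ be the set of the first $m$ distinct data. We say that $\mathrm{ind}(C)$ *expires* at the first step $s$ at which $T[s]$ contains a further datum. From then on, $h'$ follows two rules.

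- If its hypothesis expires at step $s$, it keeps the hypothesis until the first $t\ge s$ with $\mathrm{content}(T[s])\subseteq W^t_{h(T[t])}$. Then it *adopts* $h(T[t])$.
- A hypothesis adopted at step $t$ expires at the first $s>t$ with $h(T[s])\ne h(T[t])$.

As $h$ converges to an index of $L$, each waiting period ends, and a hypothesis adopted after the convergence of $h$ never expires. An adopted hypothesis which never expires is the final hypothesis of $h$. If $|L|\le m$, then $h'$ converges to $\mathrm{ind}(L)$. So $h'$ learns $L$ in all cases.

A hypothesis expiring at step $s$ omits an element of $\mathrm{content}(T[s])$, and all hypotheses adopted afterwards include this set. Likewise, each earlier hypothesis $\mathrm{ind}(D)$ omits the next new datum, which all later hypotheses include. Hence $h'$ is witness-based.

It remains to give the lists. When one of the initial hypotheses $\mathrm{ind}(D)$ is replaced, we list the first datum outside $D$. Now suppose that an adopted hypothesis expires at step $s$ and is replaced at step $t$. Let $n=|\mathrm{content}(T[t])|$.

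*1. Case: $f(n)\le g(n)$.* We use $V_{T[s]}$. It has at most $f(n)$ elements. One of them lies in $\mathrm{content}(T[s])$ and outside the expired hypothesis, so it is a witness.

*2. Case: $f(n)>g(n)$.* Then $n-m\le g(n)$, and we use $\mathrm{content}(T[t])\setminus C$. Every adopted hypothesis includes $C$, so this list contains all witnesses. ∎

Taking $f(n)=\max(n,1)$, and then constant budgets, gives the following.

**Corollary 6.** *For a budget $g$, we have $[\mathbf{TxtGWb}_g\mathbf{Ex}]=[\mathbf{TxtGWbEx}]$ if and only if $n-g(n)$ is bounded from above. Furthermore,*
$$[\mathbf{TxtGWb}_1\mathbf{Ex}]\subsetneq[\mathbf{TxtGWb}_2\mathbf{Ex}]\subsetneq[\mathbf{TxtGWb}_3\mathbf{Ex}]\subsetneq\cdots.$$

## 4. Normal Forms for Explanatory Learners with Oracles

The behaviourally correct normal form of Doskoč and Kötzing (2020) has no difficulty in naming witnesses. Its hypotheses include all data, and the conjectured set changes only when it is contradicted. So the witness is always the latest datum. The syntactic version of this property is
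$$\mathbf{LocWb}(p,T):\Leftrightarrow\mathbf{Wb}(p,T)\wedge\forall n\colon \big(p(n)\ne p(n+1)\Rightarrow T(n)\in W_{p(n+1)}\setminus W_{p(n)}\big).$$
Such *locally witness-based* learners are in particular $\mathbf{Wb}_1$-learners. In this section we determine the oracles with which explanatory learners can be made set-driven and globally locally witness-based.

We first isolate the combinatorial part of the construction. Basing hypotheses on initial segments of the data is an idea from the normal forms of Kinber and Stephan (1995), Kötzing and Schirneck (2016) and Doskoč and Kötzing (2020).

Let $q$ map each finite set $B$ to an index with $B\sqsubseteq W_{q(B)}$. Consider a relation "$B$ *tolerates* $F$" between finite sets such that

- **(T1)** $B$ tolerates all finite subsets of $W_{q(B)}$, and
- **(T2)** if $B$ tolerates $F$, then it tolerates all subsets of $F$.

The *chain* of a set $S$ starts with $B_0=\emptyset$. Its next member $B_{i+1}$ is the shortest initial segment of $S$ which $B_i$ does not tolerate. If there is none, the chain ends. By (T1), the chain is strictly increasing. For finite $D$, let $b(D)$ be the last member of its chain. The *chain learner* is $h(D)=q(b(D))$. For now, we make no assumption on its computability.

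**Lemma 7.** *The chain learner has the following properties.*

*(a) It is witness-based on all texts.*

*(b) It $\mathbf{Ex}$-learns each language $L$ such that*

- **(L1)** *$W_{q(B)}=L$ for all but finitely many $B\sqsubseteq L$, and*
- **(L2)** *$W_{q(B)}=L$ for each $B\sqsubseteq L$ which tolerates all finite subsets of $L$.*

*(c) If each $B$ tolerates exactly the finite subsets of some set $S_B$, then it is locally witness-based on all texts.*

**Proof.** The members of a chain which lie inside an initial segment $B$ depend only on $B$. Hence:

$(*)$ If $B\sqsubseteq S$ and $B\sqsubseteq S'$, then $B$ is on the chain of $S$ if and only if it is on the chain of $S'$.

Note also that $b(D)$ tolerates all subsets of $D$.

(a) Let $D_1\subseteq D_2\subseteq D_3$ be finite, $B=b(D_1)$ and $B'=b(D_3)$. Since $B'\subseteq D_3\cap W_{q(B')}$, any element of $B'\setminus W_{q(B)}$ is a witness. So we assume $B'\subseteq W_{q(B)}$ and show $b(D_2)=B$.

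Suppose first that there is a $y\in B\setminus B'$. As $B'\sqsubseteq D_3$, this $y$ exceeds all elements of $B'$. As $B\sqsubseteq W_{q(B)}$, we get $B'\subsetneq B$, and so $B'\sqsubseteq D_1$. By $(*)$, $B'$ is on the chain of $D_1$. It is not the last member, so it fails to tolerate a subset of $D_1\subseteq D_3$. This contradicts $B'=b(D_3)$.

Thus $B\subseteq B'\subseteq W_{q(B)}$, which gives $B\sqsubseteq B'\sqsubseteq D_3$. By $(*)$, $B$ is on the chain of $D_3$. A successor of $B$ on this chain would be a subset of $B'$, which (T1) rules out. Hence $B=B'$. Now $B\sqsubseteq D_2$, so $B$ is on the chain of $D_2$, and it tolerates all subsets of $D_2$. Therefore $b(D_2)=B$.

(b) By (L1) and (T1), the chain of $L$ is finite. By (T2), its last member $B$ tolerates all finite subsets of $L$, so $W_{q(B)}=L$ by (L2). By $(*)$, we have $b(D)=B$ for all finite $D$ with $B\subseteq D\subseteq L$.

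(c) Let $x\notin D$, $B=b(D)$ and $B'=b(D\cup\{x\})$, and assume $B\ne B'$. If $x\notin B'$, then $B'$ is on the chain of $D$ and tolerates all subsets of $D$, so that $B'=B$. Hence $x\in B'\subseteq W_{q(B')}$.

If $x\in W_{q(B)}$, then $x$ exceeds all elements of $B$, so $B$ is on the chain of $D\cup\{x\}$. Moreover, $D\subseteq S_B$, and $x\in S_B$ by (T1). Again we get $B'=B$. Hence $x\notin W_{q(B)}$. ∎

In the next theorem, item (2) is the strongest normal form we consider. Items (3), (4) and (5) each ask for just one of its features: set-drivenness, totality and a named witness.

**Theorem 8.** *For an oracle $A$, the following are equivalent.*

1. *$A$ has PA degree.*
2. $[\mathbf{TxtGCaut_{Tar}Ex}]\subseteq[\tau(\mathbf{LocWb})\mathbf{TxtSdEx}]^A$.
3. $[\tau(\mathbf{Wb})\mathbf{TxtGEx}]\subseteq[\mathbf{TxtSdEx}]^A$.
4. $[\mathbf{TxtSdWbEx}]\subseteq[\mathcal R\mathbf{TxtSdEx}]^A$.
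5. $[\tau(\mathbf{Wb})\mathbf{TxtSdEx}]\subseteq[\mathbf{TxtGWb}_1\mathbf{Ex}]^A$.

**Proof. (1)⇒(2).** Let $h$ be a total computable learner which $\mathbf{TxtGCaut_{Tar}Ex}$-learns $\mathcal L$. We combine the usual search for a least locking sequence with the poisoning technique used by Kötzing and Palenta (2016). This yields hypotheses together with a c.e. supply of finite sets refuting them. The oracle then enlarges each hypothesis to an $A$-decidable set which includes no refuting set.

For finite $B$, let $\sigma_B$ be the sequence $\sigma\in B_\#^{\le|B|}$ of least code such that $h(\sigma\eta)=h(\sigma)$ for all $\eta\in B_\#^{\le|B|}$. If there is none, let $\sigma_B$ be empty. Put $e_B=h(\sigma_B)$.

A finite set $F$ *disturbs $B$ at $t$* if $h(\sigma_B\eta)\ne e_B$ for some $\eta\in F_\#^{\le t}$. Call $t$ *good* for $B$ if $B\sqsubseteq W^t_{e_B}$ and $W^t_{e_B}$ does not disturb $B$ at $t$. Using the S-m-n theorem, define a total computable $q$ by
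$$Q_B^t=B\cup\bigcup\{W^s_{e_B}: s\le t\text{ is good for }B\},\qquad W_{q(B)}=\bigcup_{t}Q_B^t .$$
Then $B\sqsubseteq W_{q(B)}$. We say that $F$ *refutes* $B$ if, for some $t$, the set $F$ disturbs $B$ at $t$ and $F\not\subseteq Q^t_B$. This relation is c.e.

No finite $F\subseteq W_{q(B)}$ refutes $B$. Indeed, if $F\not\subseteq Q_B^t$, then $F\subseteq W^s_{e_B}$ for some good $s>t$, so $F$ does not disturb $B$ at $t$.

Next, let $L\in\mathcal L$ and $B\sqsubseteq L$. We show that $W_{q(B)}=L$ or some subset of $L$ refutes $B$.

*1. Case: no subset of $L$ ever disturbs $B$.* Then $h$ converges to $e_B$ on the texts of $L$ which start with $\sigma_B$, so $W_{e_B}=L$. All large $t$ are good for $B$, and $W_{q(B)}=L$.

*2. Case: some $F\subseteq L$ disturbs $B$.* If there is an $x\in L\setminus W_{q(B)}$, then $F\cup\{x\}$ refutes $B$. So let $L\subseteq W_{q(B)}$. If no $t$ is good, then $W_{q(B)}=B\subseteq L$. Otherwise $L\subseteq W_{q(B)}\subseteq W_{e_B}$, and $W_{e_B}=L$ because $h$ is target-cautious. Either way, $W_{q(B)}=L$.

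We now check (L1). It is trivial for finite $L$. For infinite $L$, let $\sigma$ be the least locking sequence for $h$ on $L$. Each of the finitely many smaller sequences over $L\cup\{\#\}$ has an extension over $L\cup\{\#\}$ on which $h$ changes its mind. Hence $\sigma_B=\sigma$ for all long enough $B\sqsubseteq L$, and the first case applies to these $B$.

Finally, consider all families $(S_B)_B$, coded as subsets of $\mathbb N$, such that for all finite $B$
$$W_{q(B)}\subseteq S_B\quad\text{and no finite subset of }S_B\text{ refutes }B.$$
Any violation is a c.e. event involving finitely many bits, so these families form a $\Pi^0_1$ class. It contains $(W_{q(B)})_B$ and is therefore nonempty. Let $(S_B)_B$ be an $A$-computable member, and let $B$ tolerate $F$ if and only if $F\subseteq S_B$.

Conditions (T1) and (T2) are clear. If $L\in\mathcal L$ and $B\sqsubseteq L\subseteq S_B$, then no subset of $L$ refutes $B$, so (L2) holds. The chain learner is total and $A$-computable, and Lemma 7 gives (2).

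**(2)⇒(3), (4), (5).** These hold because witness-based learners are target-cautious on the languages they learn.

**(5)⇒(1).** This is Theorem 5 with $f(n)=\max(n,1)$ and $g=1$.

**(3)⇒(1) and (4)⇒(1).** Let
$$\mathcal L=\{K_0\}\cup\{D\text{ finite}: D\cap K_1\ne\emptyset\},\qquad \mathcal L'=\{L\in\mathcal L: L\subseteq K_0\cup K_1\}.$$
A Gold-style learner for $\mathcal L$ outputs a fixed index of $K_0$ until one of its data has been enumerated into $K_1$. From then on it outputs $\mathrm{ind}(D)$ for the current content $D$. This learner is globally witness-based.

A set-driven learner for $\mathcal L'$ waits until all of its input $D$ has appeared in $K_0\cup K_1$. It outputs $\mathrm{ind}(D)$ if $D$ meets $K_1$, and the index of $K_0$ otherwise. It is witness-based on the texts of members of $\mathcal L'$.

Every finite set is a subset of a member of $\mathcal L$, so every set-driven learner for $\mathcal L$ is total. Hence each of (3) and (4) yields a total $A$-computable set-driven learner $h'$ for $\mathcal L'$. Let $B$ be a locking set for $h'$ on $K_0$. For $x\in K_0$ we have $h'(B\cup\{x\})=h'(B)$. For $x\in K_1$ the two values differ, as $B\cup\{x\}$ is a member of $\mathcal L'$ other than $K_0$. Thus $A$ computes a separator. ∎

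In particular, the assumption on $A$ in Theorem 5 cannot be weakened: relative to a PA oracle, one candidate suffices for every class in $[\mathbf{TxtGWbEx}]$.

Item (2) of Theorem 8 is only an inclusion, since a particular oracle may carry additional information. It becomes an equality if one machine has to work with every separator. This kind of robust oracle access was studied by Kaufmann and Stephan (2001).

**Theorem 9.** *A class $\mathcal L$ is in $[\mathbf{TxtGCaut_{Tar}Ex}]$ if and only if there is an oracle machine $M$ such that, for every separator $X$, the learner $M^X$ $\tau(\mathbf{LocWb})\mathbf{TxtSdEx}$-learns $\mathcal L$.*

**Proof.** The proof of Theorem 8 uses the oracle only to compute a member of one $\Pi^0_1$ class. So the forward direction follows from the last part of Theorem 2.

For the converse, let $\mathcal T$ be a computable binary tree whose paths are the separators. For a binary string $\rho$, write $M^\rho(B)=e$ if the computation with oracle $\rho$ outputs $e$ within $|\rho|$ steps and queries only positions below $|\rho|$. We then call $(\rho,B,e)$ a *record*.

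Fix a text $T$ of some $L\in\mathcal L$, and let $D_t=\mathrm{content}(T[t])$. A record $(\rho,B,e)$ *survives* step $t$ if

- $|\rho|\le t$ and $B\subseteq D_t$, and
- some $\rho'\in\mathcal T$ of length $t$ extends $\rho$ and has $M^{\rho'}(D)$ undefined or equal to $e$ for all $D\in[B,D_t]$.

A finite set $C$ of records is a *cover* at step $t$ if all its records survive step $t$ and each string of length $t$ in $\mathcal T$ extends the string of some record in $C$. This is decidable from $T[t]$, and covers are nonempty.

On $T[t]$, our learner takes the least cover $C$ with code at most $t$. It outputs an index, depending only on $C$, of
$$\bigcap_{(\rho,B,e)\in C}W_e .$$
If there is no such cover, it outputs $\mathrm{ind}(\emptyset)$.

We first show that the learner is target-cautious. Fix a separator $X$. Every cover has a record $(\rho,B,e)$ such that $\rho$ is a prefix of $X$. Then $e=M^X(B)$ with $B\subseteq L$. As $M^X$ is target-cautious, $W_e$ is not a proper superset of $L$. Neither, then, is the intersection.

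We turn to convergence. Once $|\rho|\le t$ and $B\subseteq D_t$ hold for all records of $C$, survival can only be lost and the covering property can only be gained. So each $C$ is a cover either at only finitely many steps or at almost all steps. In the latter case we call it *permanent*.

A permanent cover exists. For each separator $X$, choose a locking set $B$ for $M^X$ on $L$ and a prefix $\rho$ of $X$ such that $(\rho,B,M^X(B))$ is a record. The prefixes of $X$ show that this record survives almost all steps. By compactness, finitely many of these strings $\rho$ cover all paths of $\mathcal T$, and thus all long enough strings of $\mathcal T$. Hence the learner converges to the hypothesis of the least permanent cover.

Let $(\rho,B,e)$ belong to this cover. By König's lemma, applied to the strings $\rho'$ showing its survival, there is a separator $X$ for which $M^X$ takes no value other than $e$ on finite sets $D$ with $B\subseteq D\subseteq L$. As $M^X$ learns $L$, we get $W_e=L$. So the final hypothesis is correct. ∎

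## 5. Set-Driven Learners in $\mathcal R$-Monoids

An *$\mathcal R$-monoid* is a set $\mathcal I$ of partial computable functions which contains all total computable functions and is closed under composition. Doskoč and Kötzing (2020, Section 3) state their explanatory normal forms for all such $\mathcal I$. In particular, they state that a class which is $\mathbf{TxtSdEx}$-learned by a member of $\mathcal I$ has a syntactically decisive, and even a witness-based, set-driven learner in $\mathcal I$.

Their construction evaluates the given learner on exponentially many subsets of the data, whereas a composition evaluates it a fixed number of times. We show that the exponential number cannot be avoided. To count evaluations, we confine all partiality to one function.

**Definition 10.** A *procedure* is a total computable map $M$ assigning to each input a finite binary decision tree, with queries at the inner nodes and outputs at the leaves. Let $\chi$ be a partial computable $\{0,1\}$-valued function. Then $M^\chi(x)$ is the output reached in $M(x)$ when the queries are answered by $\chi$. It is undefined if a query outside the domain of $\chi$ is reached. We let $\mathcal I_\chi$ be the set of all $M^\chi$ such that the trees of $M$ have bounded depth.

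The set $\mathcal I_\chi$ is an $\mathcal R$-monoid. Trees of depth zero give the total computable functions. To compose two procedures, replace each leaf of the first tree by the tree which the second procedure assigns to the label of that leaf.

**Theorem 11.** *There are a partial computable $\{0,1\}$-valued function $\chi$ and a class $\mathcal L$ with the following properties.*

1. *$\mathcal L$ is $\mathbf{TxtSdEx}$-learned by a procedure making at most one query to $\chi$ on each input.*
2. *$\mathcal L$ is $\mathbf{TxtSdWbEx}$-learned by a procedure making at most $2^{|D|}$ queries on input $D$.*
3. *If $M^\chi$ $\mathbf{TxtSdSynDecEx}$-learns $\mathcal L$, then there is a $c$ such that, for each $n\ge c+2$, it makes at least $2^{n-c}-1$ queries on some $n$-element subset of a member of $\mathcal L$.*

**Proof.** Partition $\mathbb N$ computably into consecutive finite *intervals* such that each positive size occurs infinitely often. Queries are finite sets. To *settle* an interval means to define $\chi$ on all its nonempty subsets at once, and $\chi$ is defined in no other way. A settled interval is *blank* if all these values are $0$. All intervals of size one are settled with value $1$ from the start.

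**Construction of $\chi$.** We make it hard to test whether an interval is blank. For all $e$ and all $n\ge2$, we meet the following requirement.

> $R_{e,n}$: If $\varphi_e$ is a procedure $M$, then there is a settled interval $J$ of size $n$ above $e$ such that one of the following holds: $M^\chi(J)$ is undefined; the run queries all nonempty subsets of $J$; or the equivalence "$M^\chi(J)=0$ if and only if $J$ is blank" fails.

We use a finite injury construction, with the requirements listed effectively. At stage $s$, the requirement $R_{e,n}$ *needs attention* if it holds no interval, or if it holds an unsettled interval $J$ and $\varphi_e(J)$ outputs a decision tree within $s$ steps. The first requirement which needs attention acts, and all later requirements lose the intervals they hold.

If the acting requirement holds no interval, it takes one of size $n$ above $e$ and above all intervals and queries used in earlier actions. Otherwise it walks down the tree $\varphi_e(J)$. It answers nonempty subsets of $J$ by $0$ and other queries by the values of $\chi$ defined so far.

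*1. Case: the walk reaches a query which cannot be answered in this way.* Settle $J$ as blank.

*2. Case: the walk reaches a leaf labelled $0$, and some nonempty $Y\subseteq J$ was not queried.* Settle $J$ with value $1$ on one such $Y$ and value $0$ elsewhere.

*3. Case: otherwise.* Settle $J$ as blank.

After all earlier requirements have stopped acting, a requirement acts at most twice more. By induction, each acts finitely often. If $\varphi_e$ is a procedure $M$, then the last action of $R_{e,n}$ settles an interval $J$.

In the first case the unanswered query stays undefined, because earlier requirements never act again and later ones only take intervals above it. So $M^\chi(J)$ is undefined. In the other two cases the walk is the true run. In the second, it outputs $0$ although $J$ is not blank. In the third, it queries all nonempty subsets of $J$, or it gives a nonzero output although $J$ is blank. Thus $R_{e,n}$ is met.

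**The class.** Let $E$ be the union of the settled intervals, and let $U=W_u$ be the union of the blank ones. For finite $D\ne\emptyset$, let $\mathrm{top}(D)$ be the intersection of $D$ with the interval containing $\max(D)$. Let
$$\mathcal L=\{U\}\cup\{D\subseteq E : D\text{ finite and nonempty},\ \chi(\mathrm{top}(D))=1\}.$$

**Proof of (1).** Let $h(\emptyset)=u$. For $D\neq\emptyset$, let $h(D)=u$ if $\chi(\mathrm{top}(D))=0$, and let $h(D)=\mathrm{ind}(D)$ if $\chi(\mathrm{top}(D))=1$. This learner is defined on all finite subsets of $E$ and learns $\mathcal L$.

**Proof of (2).** The following argument works for any set-driven learner $h$. Let $W_{q(B)}$ be the union of $B$ and all sets $W^t_{h(B)}$ such that $B\sqsubseteq W^t_{h(B)}$ and $h$ is defined and constant on $[B,W^t_{h(B)}]$. The function $q$ can be chosen total and computable. Let $B$ tolerate $F$ if $h$ does not take two different values on $[B,B\cup F]$. Then (T1) and (T2) hold.

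Suppose that $h$ learns $L$ and that $B\sqsubseteq L$ tolerates all finite subsets of $L$. Then $B$ is a locking set, and so $W_{q(B)}=L$. This is (L2). It gives (L1) as well, because all but finitely many $B\sqsubseteq L$ include a locking set. By Lemma 7, the chain learner is witness-based and learns $L$. For finite $D\subseteq L$, its output can be computed from $D$ and the $2^{|D|}$ values of $h$ on the subsets of $D$.

**Proof of (3).** Let $h'=M^\chi$ be as in (3). Let $B$ be a locking set for $h'$ on $U$, and let $J$ be a settled interval above $B$. If $J$ is blank, then $h'(B\cup J)=h'(B)$.

Otherwise $\chi(Y)=1$ for some $Y\subseteq J$. Then $B\cup Y$ is a member of $\mathcal L$ other than $U$, so $h'(B\cup Y)\ne h'(B)$. Let $\{z\}$ be an interval of size one above $J$. The language $B\cup J\cup\{z\}$ is in $\mathcal L$. It has a text whose contents pass through $B$, $B\cup Y$ and $B\cup J$ in this order. By syntactic decisiveness, $h'(B\cup J)$ is defined and differs from $h'(B)$.

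Let $M'(J)$ be the tree $M(B\cup J)$ with the label $h'(B)$ replaced by $0$ and all other labels by $1$. On every settled interval above $B$, the procedure $M'$ gives an output, and this output is $0$ exactly if the interval is blank. Choose an index $e$ of $M'$ above $B$. By $R_{e,n}$, for each $n\ge2$ there is a settled interval $J$ of size $n$ above $B$ such that $M$ makes at least $2^n-1$ queries on $B\cup J$. Adding an interval of size one above $J$ shows that $B\cup J$ is a subset of a member of $\mathcal L$. This proves (3) with $c=|B|$. ∎

**Corollary 12.** *There are an $\mathcal R$-monoid $\mathcal I$ and a class which is $\mathbf{TxtSdEx}$-learned by a member of $\mathcal I$, but by no syntactically decisive member, and hence by no witness-based member.*

The proof of (2) also shows how to repair the statement. It suffices that, whenever $h\in\mathcal I$, the function $D\mapsto (D,(h(D'))_{D'\subseteq D})$ belongs to $\mathcal I$ as well. The total and the partial computable functions both have this property, so the normal forms of Doskoč and Kötzing (2020) for these two monoids are unaffected.

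## 6. Conclusion and Future Work

The witness-based normal forms guarantee that every mind change has a justification. We have shown that, in general, the learner can rule out no more than a constant number of data as the justifying one. The oracles which remove this obstacle are exactly those of PA degree. They are also exactly the oracles with which the behaviourally correct normal form carries over to explanatory learning. For partial set-driven learners, even the existence of witnesses can cost exponentially many calls to the original learner.

The lower bound in Theorem 5 applies to set-driven learners as well, but its matching simulation uses the order of the data. We leave open whether the same condition on budgets characterizes inclusion when both learners are set-driven. It would also be of interest to know how many candidates conservative iterative learners need.
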